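# Constant Time Low-Rank Approximation of Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the cost of low-rank approximation of a positive semidefinite (PSD) Toeplitz matrix $T\in\mathbb R^{d\times d}$ need not depend on $d$ at all. Given access to the entries of $T+E$, with $E$ arbitrary, our algorithm spends $\mathrm{poly}(k/\epsilon)$ time and fixes a matrix $B$ of rank at most $k$ such that
$$\|T-B\|_F\le(1+\epsilon)\|T-T_k\|_F+C\|E\|_F .$$
Here $T_k$ is an optimal rank-$k$ approximation and $C$ is an absolute constant. Any entry of $B$ or of its two factors can then be computed in $\mathrm{poly}(k/\epsilon)$ time. The algorithm also outputs estimates of the top $k$ eigenvalues. Previous sublinear algorithms have cost polylogarithmic in $d$, rank larger than $k$, and an additive error term. We prove that some dependence on $d$ is unavoidable for their form of output.

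The main ingredient is that every PSD Toeplitz matrix is incoherent. We determine, up to a constant factor, the largest possible ridge leverage score of each column. It follows that $O(k\log k+k/\epsilon)$ columns, drawn from one fixed distribution, span a $(1+\epsilon)$-optimal approximation.

## 1 Introduction

A matrix $T\in\mathbb R^{d\times d}$ is Toeplitz if $T_{ij}$ depends only on $i-j$. PSD Toeplitz matrices are the covariance matrices of stationary processes, and their low-rank approximations describe the dominant components of such processes. With the fast Fourier transform, a $(1+\epsilon)$-optimal rank-$k$ approximation in the Frobenius norm can be found in $\tilde O(d+\mathrm{poly}(k/\epsilon))$ time [SW19].

### 1.1 Sublinear algorithms for Toeplitz matrices.

Kapralov et al. [KLM+23] showed that most of the input can be left unread. Their algorithm makes $k^2\epsilon^{-6}\log(1/\delta)$ queries, up to polylogarithmic factors that include $\log d$. It returns a Toeplitz matrix of rank $\tilde O(k\log(1/\delta)/\epsilon)$ with error $(1+\epsilon)\|T-T_k\|_F+\delta\|T\|_F$, but takes exponential time.

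Musco and Sheth [MS24] gave the first sublinear time algorithm, and it tolerates noise. From entries of $T+E$ it computes a Toeplitz $\widetilde T$ with
$$\|T-\widetilde T\|_F\le C\max\{\|E\|_F,\|T-T_k\|_F\}+\delta\|T\|_F .$$
Both the running time and the rank of $\widetilde T$ are $\mathrm{poly}(k,\log(d/\delta))$.

That algorithm rests on the fact that every column of a PSD Toeplitz matrix has norm $\Omega(\|T\|_F/\sqrt d)$. A random column therefore has the signal-to-noise ratio of the whole matrix, and can be passed to a sparse Fourier transform. We ask whether this principle extends from the norms of columns to their spans.

> *Do a few columns, chosen without looking at $T$, span a near-optimal approximation? Can that approximation be found at a cost independent of $d$?*

To our knowledge these questions have not been considered. We answer both positively.

### 1.2 Our contributions.

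We return the approximation in the manner of a local computation algorithm [RTVX11]. A preprocessing step fixes two factors, and their rows and columns are computed on request. Time is measured in the real RAM model, with unit-cost elementary functions, rounding and random draws, and with an $n\times n$ SVD costing $O(n^3)$.

**Theorem 1 (Robust Constant Time Low-Rank Approximation).** *Let $T\in\mathbb R^{d\times d}$ be PSD Toeplitz, let $E\in\mathbb R^{d\times d}$ be arbitrary, and let $1\le k\le d$ and $0<\epsilon\le1/2$. For some $n=O(k\epsilon^{-8}\log(k/\epsilon))$, there is an algorithm that reads $2n^2$ entries of $T+E$, runs in $O(n^3)$ time, and fixes matrices $B_1\in\mathbb R^{d\times k}$ and $B_2\in\mathbb R^{k\times d}$. Any row of $B_1$ or column of $B_2$ can then be computed deterministically from at most $2n$ more entries in $O(n^2)$ time. With probability at least $0.9$,*
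$$\|T-B_1B_2\|_F\le(1+\epsilon)\|T-T_k\|_F+C\|E\|_F .$$

All queries are non-adaptive. For fixed $\epsilon$, preprocessing reads $O(k^2\log^2(2k))$ entries, and each entry of $B_1B_2$ needs $O(k\log(2k))$ more.

Compared with [MS24], the theorem removes the dependence on $d$, the excess rank and the additive term. It also lowers the factor on $\|T-T_k\|_F$ to $1+\epsilon$. Kapralov et al. [KLM+23] asked whether the excess rank can be avoided by giving up Toeplitz structure in the output. Theorem 1 shows that it can in the local model. Our output is in general neither Toeplitz nor symmetric, and we have not optimized the power of $\epsilon$.

Preprocessing alone gives explicit information about the spectrum.

**Theorem 2 (Constant Time Eigenvalue Estimation).** *The algorithm of Theorem 1 also outputs $\hat\lambda_1,\dots,\hat\lambda_k$ such that, with probability at least $0.9$, for all $j\le k$,*
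$$|\hat\lambda_j-\lambda_j(T)|\le\epsilon\lambda_j(T)+\epsilon\|T-T_k\|_F+C\|E\|_F .$$

The algorithm computes no Fourier transform and does not need to know the order of the indices. With $n=O(k^2\epsilon^{-12}\log(k/\epsilon))$, both theorems hold when an unknown permutation has been applied to the rows and columns of $T$ (Remark 5.6).

These results follow from a structural theorem. Index rows and columns by $i\in\{0,\dots,d-1\}$. For $\theta>0$, the *ridge leverage scores* of $T$ are
$$\tau_i(T,\theta)=\big[T^2(T^2+\theta^2I)^{-1}\big]_{ii}.$$
They measure the importance of each column to the part of the spectrum above $\theta$. Put
$$\omega_i(s)=\min\Big\{\frac{s}{\sqrt{(i+1)(d-i)}},\ \frac{s^2}{d}\Big\}.$$

**Theorem 3 (Incoherence).** *Let $T\in\mathbb C^{d\times d}$ be PSD Toeplitz, let $\theta>0$, and let $s\ge\max\{1,\sum_j\tau_j(T,\theta)\}$. Then $\tau_i(T,\theta)\le C\,\omega_i(s)$ for every $i$.*

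*Conversely, for every $i$ and every integer $1\le s\le d$, some real PSD Toeplitz $T$ of rank $s$ and some $\theta>0$ satisfy $\tau_i(T,\theta)\ge c\min\{1,\omega_i(s)\}$. The constants $C,c>0$ are absolute.*

The scores are therefore dominated by the *arcsine distribution*
$$p_i=\int_{i/d}^{(i+1)/d}\frac{dx}{\pi\sqrt{x(1-x)}}\ \ge\ \frac1{\pi\sqrt{(i+1)(d-i)}} . \tag{1}$$
A draw from it is $\lfloor d\sin^2(\pi t/2)\rfloor$, with $t$ uniform on $[0,1)$.

This settles the first question. Take $\theta^2=\|T-T_k\|_F^2/k$, so that the scores sum to at most $2k$. Cohen, Musco and Musco [CMM17] prove that if columns are drawn in proportion to upper bounds on these scores, and the bounds sum to $t$, then $O(t(\log k+1/\epsilon))$ draws span a $(1+\epsilon)$-optimal rank-$k$ approximation with probability $0.9$. By Theorem 3, the distribution (1) qualifies with $t=O(k)$ for every PSD Toeplitz matrix.

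Finally, constant time is impossible with the output format of [KLM+23, MS24], and Theorem 2 fails without positive semidefiniteness.

**Theorem 4 (Lower Bounds).** *The following hold for adaptive algorithms with success probability $0.9$, even when $E=0$.*

1. *Fix $C\ge1$ and let $d$ be odd. Suppose an algorithm outputs, for every PSD Toeplitz $T$, a description that determines without further queries a matrix $B$ with $\|T-B\|_F\le C\|T-T_2\|_F+0.1\|T\|_F$. Then it makes $\Omega(\log d/\log\log d)$ queries.*
2. *Estimating $\sigma_1(T)$ to within $0.1(\sigma_1(T)+\|T-T_1\|_F)$ for every Toeplitz $T$ requires $\Omega(\log d)$ queries.*

## 2 Technical overview

### 2.1 From column norms to leverage scores.

Universal leverage bounds for Toeplitz kernels are known [AKM+19], but they concern $T(T+\theta I)^{-1}$. Frobenius norm approximation needs $T^2(T^2+\theta^2I)^{-1}$, and the gap can be polynomial in $d$. For $T=I$ and $\theta=\sqrt{d/k}$, the first matrix has trace about $\sqrt{dk}$ and the second has trace about $k$.

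**Heavy and light frequencies.** We close this gap with a heavy-light decomposition, in the spirit of [KLM+23, MS24]. Cut the frequency circle into arcs of length $\pi/d$, and call an arc heavy if it contributes at least $\theta$ to the trace. The light part has spectral norm $O(\theta)$, and all its columns have squared norm $O(s\theta^2/d)$. It thus adds only $O(s/d)$ to each score.

For the heavy part, we show that even the larger of the two traces is $O(s)$. The proof multiplies by a polynomial that is large on the heavy arcs and has small $L^2$ norm. The comparisons between arc weights and eigenvalues in [KLM+23] lose powers of $\log d$, while ours lose only constants.

**Filters for the heavy part.** A leverage score is small if the coordinate can be predicted by a filter of small norm. We average a resolvent along its diagonals and take the Fejér–Riesz factor of the result. The coefficients of this factor concentrate near the start. This lets us build a filter that fits between position $i$ and the boundary, and the rate of concentration gives the shape of $\omega_i(s)$.

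### 2.2 From leverage scores to a local algorithm.

Let $A=T+E$, and let $R$ and $S$ sample $n$ rows and $n$ columns. The natural output is $AS\,[(RAS)_k]^+RA$. Two obstacles arise, and both are illustrated by a noise component $L$ with $L_{ij}=1$ when $q$ divides $i-j$ and $L_{ij}=0$ otherwise. This $L$ is PSD Toeplitz.

**Noise that the sample sees.** When $q\approx n^2$, the matrix $RLS$ has a few entries of size about $\|L\|_F$. These create false singular directions. We therefore keep about $k/\epsilon^2$ candidate directions and select $k$ of them with a fresh sample.

**Noise that the sample misses.** When $q\gg n^2$, typically $RLS=0$, although $LS$ and $RL$ are large. Inverting $RAS$ can then amplify noise that was never observed. We cannot simply regularize at the noise level, since the sample does not reveal it.

Instead, each row chooses its own cutoff. It applies the inverse singular values in order, and stops just before its norm exceeds a constant multiple of what Theorem 3 allows for the signal. This costs a factor $\sqrt2$ in error and makes the candidate basis incoherent by construction. Sampled regression onto that basis is then reliable.

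### 2.3 Other related work.

Frieze, Kannan and Vempala [FKV04] compute an implicit low-rank approximation of any matrix in dimension-independent time. They need length-squared sampling access and obtain additive error. For general PSD matrices, relative error is possible with a number of queries nearly linear in $d$ [MW17, BCW20]. Chiu and Demanet [CD13] analyze uniformly sampled skeleton decompositions of incoherent matrices, with a regularization parameter and error factors that grow with the dimension. Eigenvalues of symmetric matrices with bounded entries can be estimated from a small sample to additive error $\epsilon d$ [BDD+24].

For $T$ of rank $s$ and $\theta\to0$, Theorem 3 is a statement about Fourier-sparse signals. On $[-1,1]$ their leverage scores are known to be $O(\min\{s/(1-|t|),s^2\})$; see [Erd17, EMM20], and [ELMM20] for a discrete bound. The arcsine shape saves a logarithm over this, but the step that matters most for us is the passage to $T^2$ at full rank. Our diagonal averaging resembles Ostrovskii's construction of reproducing filters [Ost24].

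Sublinear time approximation has since been extended to PSD Hankel matrices [KMS25]. Fourier interpolation is now possible in time nearly linear in the sparsity [CCSW26]. Both results carry logarithms of the dimension or the bandlimit. By Theorem 4, no faster sparse Fourier transform can make the approach of [MS24] independent of $d$.

## 3 Notation and preliminaries

### 3.1 Linear algebra.

We write $x\lesssim y$ or $x=O(y)$ when $x\le Cy$ for an absolute constant $C$. For a matrix $Y$, we write $Y^*$ for its adjoint, $Y^+$ for its pseudoinverse, and $Y_{i,:}$ for its $i$-th row. For PSD $G$, define
$$\mathrm{lev}_i(G)=[G(G+I)^{-1}]_{ii},\qquad \mathrm{sd}(G)=\operatorname{tr}G(G+I)^{-1}.$$
The function $\mathrm{sd}$ is monotone in the Loewner order and satisfies $\mathrm{sd}(2G)\le2\,\mathrm{sd}(G)$. By interlacing, it does not increase on passing to a principal submatrix. Minimizing a quadratic gives
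$$\mathrm{lev}_i(G)=\min_c\ \|e_i-c\|^2+c^*Gc. \tag{2}$$

### 3.2 Fourier structure.

We identify $y\in\mathbb C^d$ with the polynomial $y(z)=\sum_jy_jz^j$. An integral with no stated measure is over the uniform probability measure on the unit circle, and $|J|$ is the measure of an arc $J$. Let $v(z)=(1,\bar z,\dots,\bar z^{d-1})^\top$. We use three classical facts.

- **Carathéodory.** A matrix is PSD Toeplitz exactly when it equals $T_\mu:=\int vv^*\,d\mu$ for a finite positive measure $\mu$ on the circle. Then $y^*T_\mu y=\int|y|^2d\mu$.
- **Fejér–Riesz.** A nonnegative trigonometric polynomial $g$ of degree at most $\ell$ equals $|a|^2$ for a polynomial $a$ of degree at most $\ell$. If $g>0$, one can take $a(0)>0$ and $a$ free of zeros in the closed unit disk.
- **Bernstein.** The derivative of such a $g$ with respect to the angle is at most $\ell\max|g|$ in absolute value.

### 3.3 Random sampling.

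Let $p$ be a distribution with all $p_i>0$. A *sampling matrix* $R\in\mathbb R^{n\times d}$ has independent rows, each equal to $e_i^*/\sqrt{np_i}$ with probability $p_i$.

**Lemma 3.1.** *Let $Y$ and $V$ be fixed matrices with $d$ rows. Suppose $\|V_{i,:}\|^2\le\kappa p_i$ for all $i$, where $\kappa\ge2$. Then:*

1. $\mathbb E\|RY\|_F^2=\|Y\|_F^2$.
2. $\mathbb E\|V^*R^*RY-V^*Y\|_F^2\le(\kappa/n)\|Y\|_F^2$.
3. *If $\|V\|_2\le1$, $0<\epsilon<1$ and $n\ge C\kappa\epsilon^{-2}\log(\kappa/\epsilon)$, then $\|V^*R^*RV-V^*V\|_2\le\epsilon$ with probability at least $0.999$.*

Parts 1 and 2 are direct second moment computations [DKM06]. Part 3 is the law of large numbers of Rudelson and Vershynin [RV07, Theorem 3.1]. It does not depend on the number of columns of $V$.

## 4 Incoherence of PSD Toeplitz Matrices

In this section we prove Theorem 3. Rescale so that $\theta=1$. Then $\tau_i=\mathrm{lev}_i(T^2)$ and $\mathrm{sd}(T^2)\le s$. We may assume $d\ge2$. Put $\ell=\lceil d/2\rceil$, and let $G^{(j)}$ denote the leading $j\times j$ block of $G$. Note that $\omega_i(s)\ge s/d$, and that $\omega_i(Cs)\le C^2\omega_i(s)$ for $C\ge1$.

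The upper bound follows from two lemmas, proved in Sections 4.1 and 4.2.

**Lemma 4.1 (Heavy-light decomposition).** *There are PSD Toeplitz matrices $T_H,T_L$ with $T=T_H+T_L$ and*
$$\mathrm{sd}(T_H)\lesssim s,\qquad\|T_L\|_2\lesssim1,\qquad\|T_Le_i\|^2\lesssim s/d\ \text{ for all }i.$$

**Lemma 4.2.** *If $G$ is PSD Toeplitz and $s\ge\max\{1,\mathrm{sd}(G)\}$, then $\mathrm{lev}_i(G)\lesssim\omega_i(s)$.*

*Proof of the upper bound in Theorem 3.* For $x\ge0$ we have $x^2/(x^2+1)\le2x/(x+1)$. The lemmas therefore give $\mathrm{lev}_i(T_H^2)\le2\,\mathrm{lev}_i(T_H)\lesssim\omega_i(s)$. By (2), some $c$ satisfies $\|e_i-c\|^2+\|T_Hc\|^2\lesssim\omega_i(s)$. For this $c$,
$$\|Tc\|\le\|T_Hc\|+\|T_Le_i\|+\|T_L\|_2\|c-e_i\|\lesssim\sqrt{\omega_i(s)} .$$
Now apply (2) with $G=T^2$. ∎

### 4.1 A dimension-free heavy-light decomposition.

Partition the circle into $2d$ arcs $I_\alpha$ of angular length $\pi/d$. The *weights* of a measure $\mu$ are $w_\alpha=d\,\mu(I_\alpha)$.

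**Claim 4.3.** *For every positive measure $\mu$ and every $i$,*
$$\|T_\mu\|_2\lesssim\max_\alpha w_\alpha,\qquad\|T_\mu e_i\|^2\lesssim\frac1d\sum_\alpha w_\alpha^2,\qquad\sum_\alpha w_\alpha^2\lesssim\|T_\mu\|_F^2 .$$

*Proof.* We use Gallagher's large sieve argument [Gal67]. The supremum of a function on an arc is at most its average there plus its total variation there. Apply this to $|y|^2$ for a unit vector $y$, and use $\int|y'|^2\le d^2$. This gives $\sum_\alpha\sup_{I_\alpha}|y|^2\lesssim d$.

The first bound now follows from $y^*T_\mu y=\int|y|^2d\mu$. The second follows by Cauchy–Schwarz from
$$|y^*T_\mu e_i|\le\int|y|\,d\mu\le\sum_\alpha\frac{w_\alpha}d\sup_{I_\alpha}|y| .$$
For the third, write $\|T_\mu\|_F^2=\iint|v(z)^*v(z')|^2\,d\mu(z)\,d\mu(z')$. The integrand is at least $(2d/\pi)^2$ when $z$ and $z'$ lie in the same arc. ∎

*Proof of Lemma 4.1.* Write $T=T_\mu$, and call an arc heavy if $w_\alpha\ge1$. Define $T_H$ and $T_L$ by restricting $\mu$ to the heavy arcs and to the remaining arcs.

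**The light part.** Scale $\mu$ down on each heavy arc to get a measure $\mu'$ with weights $\min\{1,w_\alpha\}$. Then $T_{\mu'}\preceq T$, and $\|T_{\mu'}\|_2\lesssim1$ by Claim 4.3. Hence
$$\sum_\alpha\min\{1,w_\alpha\}^2\lesssim\|T_{\mu'}\|_F^2\lesssim\sum_j\min\{1,\lambda_j(T)\}^2\le2s .$$
So there are $O(s)$ heavy arcs, and Claim 4.3 gives both bounds on $T_L$.

**The heavy part.** Let $t=d-\ell+1$, so that $\ell\le t\le d$. Choose a point $z_\alpha$ in each heavy arc. By Fejér–Riesz, there is a polynomial $q$ of degree at most $d-\ell$ such that, on the circle,
$$|q(z)|^2=\frac{\pi^2}{4t^2}\sum_{\alpha\text{ heavy}}\Big|\sum_{j=0}^{t-1}(z/z_\alpha)^j\Big|^2 .$$
We have $|q|\ge1$ on every heavy arc, and $\int|q|^2\lesssim s/t$.

Let $\Gamma:\mathbb C^\ell\to\mathbb C^d$ be multiplication by $q$. Then $\|\Gamma\|_F^2=\ell\int|q|^2\lesssim s$. For $y\in\mathbb C^\ell$,
$$y^*T_H^{(\ell)}y\le\int|qy|^2d\mu=y^*\Gamma^*T\Gamma y .$$
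Let $T_>$ be the part of $T$ with eigenvalues above $1$. Its rank $r$ is at most $2s$, and $T\preceq T_>+I$. Thus $T_H^{(\ell)}\preceq\Gamma^*T_>\Gamma+\Gamma^*\Gamma$. Weyl's inequality gives $\lambda_{r+j}(T_H^{(\ell)})\le\lambda_j(\Gamma^*\Gamma)$, so
$$\mathrm{sd}(T_H^{(\ell)})\le r+\|\Gamma\|_F^2\lesssim s.$$
Finally, a PSD matrix in $2\times2$ block form is at most twice its block diagonal. So $T_H\preceq2\operatorname{diag}(T_H^{(\ell)},T_H^{(d-\ell)})$, and $\mathrm{sd}(T_H)\le4\,\mathrm{sd}(T_H^{(\ell)})\lesssim s$. ∎

### 4.2 Leverage scores of the heavy part.

We first show that a zero-free polynomial whose modulus is close to $1$ has its coefficients concentrated near the start.

**Claim 4.4.** *Let $1\le s\le\ell/4$. Let $a(z)=\sum_ja_jz^j$ have degree less than $\ell$, no zeros in the closed unit disk, and $a_0>0$. Suppose $|a|\le1$ on the circle and $\int(1-|a|^2)\le s/\ell$. Then:*

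1. $\sum_{j\ge1}|a_j|^2\lesssim s^2/\ell$.
2. $\sum_j\min\{1,j\delta\}^2|a_j|^2\lesssim s\sqrt{\delta/\ell}$ *whenever* $1/\ell\le\delta\le1$.

*Proof.* Let $u=-\log|a|$, which is harmonic and nonnegative on the closed disk. The subset $\{|a|^2<1/2\}$ of the circle has measure at most $2s/\ell\le1/2$. Let $\mathcal J$ consist of those of its component arcs that contain a point where $|a|^2<1/4$. By Bernstein's inequality, $|J|\gtrsim1/\ell$ for each $J\in\mathcal J$.

Let $u_0$ equal $u$ outside these arcs and $0$ on them. Outside the arcs $|a|^2\ge1/4$, so $u_0\lesssim1-|a|^2$. Therefore
$$\sum_{J\in\mathcal J}|J|\le\frac{2s}\ell,\qquad\int u_0+\int u_0^2\lesssim\frac s\ell . \tag{3}$$

**The mass of $u$ on one arc.** Let $|z|=1$, $|\xi|>1$ and $0\le r\le1$, and let $t$ be the angle between $z$ and $\xi$. Then
$$|rz-\xi|^2=(|\xi|-r)^2+2r|\xi|(1-\cos t)\ge r|z-\xi|^2 .$$
Multiplying over the roots $\xi$ of $a$ gives $u(rz)\le u(z)+\ell(1-r)$ for $r\ge1/2$.

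Take $z$ to be an endpoint of $J$, where $|a(z)|^2=1/2$, and take $r=1-|J|$. The Poisson kernel at $rz$ is $\gtrsim1/|J|$ throughout $J$. Since $u\ge0$,
$$\int_Ju\lesssim|J|\,u(rz)\lesssim|J|(1+\ell|J|)\lesssim\ell|J|^2 . \tag{4}$$

**Part 1.** By (3) and (4), $\log(1/a_0)=\int u\lesssim s^2/\ell$. Moreover, $\sum_{j\ge1}|a_j|^2\le1-a_0^2\le2\log(1/a_0)$.

**Part 2.** Now put $r=1-\delta$. Since $\min\{1,j\delta\}\le2(1-r^j)$, it suffices to bound $\int|a(z)-a(rz)|^2$. Write $a=e^{-\Psi}$, where
$$\Psi(z)=\int\frac{w+z}{w-z}\,u(w)$$
and the integral is over $w$. Split $\Psi=\Psi_0+\sum_J\Psi_J$ according to $u=u_0+\sum_Ju\mathbf 1_J$. Boundary values are radial limits.

The Taylor coefficients of $\Psi_0$ are at most twice the corresponding Fourier coefficients of $u_0$ in modulus. By Parseval and (3),
$$\int|\Psi_0(z)-\Psi_0(rz)|^2\lesssim s/\ell .$$

Let $\rho_J=|J|\sqrt{\ell\delta}$, which is at least $|J|$. For $w,z$ on the circle we have $|w-rz|\ge|w-z|/2$. So for $z$ on the circle and outside the closure of $J$, (4) gives
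$$|\Psi_J(z)-\Psi_J(rz)|=\Big|\int_J\frac{2\delta wz\,u(w)}{(w-z)(w-rz)}\Big|\lesssim\frac{\rho_J^2}{\operatorname{dist}(z,J)^2}.$$

The points within distance $\rho_J$ of some $J$ have total measure $O(\sum_J\rho_J)$. There we use $|a(z)-a(rz)|\le2$. Elsewhere we combine that bound with the fact that $e^{-x}$ is $1$-Lipschitz on $\{\operatorname{Re}x\ge0\}$. Since $\min\{2,x+y\}^2\le2x^2+4y$ for $x,y\ge0$,
$$|a(z)-a(rz)|^2\lesssim|\Psi_0(z)-\Psi_0(rz)|^2+\sum_J\frac{\rho_J^2}{\operatorname{dist}(z,J)^2}.$$
The term for $J$ integrates to $O(\rho_J)$ over $\{\operatorname{dist}(z,J)>\rho_J\}$. Altogether,
$$\int|a(z)-a(rz)|^2\lesssim\frac s\ell+\sum_J\rho_J\lesssim s\sqrt{\delta/\ell}. \qquad∎$$

*Proof of Lemma 4.2.* If $s>\ell/4$, then $\omega_i(s)\ge1/8$ and there is nothing to prove. Reversing the order of the indices conjugates the entries of $G$, so we may assume $i\le(d-1)/2$. Then $i+1\le\ell$ and $i+\ell\le d$.

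Write $G=T_\mu$, and let $v_\ell$ consist of the first $\ell$ entries of $v$. Define
$$g(z)=\frac1\ell\,v_\ell(z)^*\big(I+G^{(\ell)}\big)^{-1}v_\ell(z).$$
This trigonometric polynomial has degree less than $\ell$ and satisfies $0<g\le1$. Since $\int v_\ell v_\ell^*=I$ and $\int v_\ell v_\ell^*\,d\mu=G^{(\ell)}$,
$$\int(1-g)=\int g\,d\mu=\frac{\mathrm{sd}(G^{(\ell)})}\ell\le\frac s\ell .$$
Its zero-free Fejér–Riesz factor $a$ therefore satisfies the hypotheses of Claim 4.4.

Let $b(z)=\sum_{j\le i}(1-\frac j{i+1})a_jz^j$. This is a Fejér mean of $a$, so $|b|\le1$ on the circle. On the circle,
$$c(z)=z^i\,\overline{b(z)}\,a(z)$$
agrees with a polynomial of degree less than $d$. We use it in (2). First, $c^*Gc\le\int g\,d\mu\le s/\ell$. Second,
$$\|e_i-c\|^2=\int|1-a\bar b|^2\le2\int(1-g)^2+2\int|a-b|^2\le\frac{2s}\ell+2\sum_j\min\Big\{1,\frac j{i+1}\Big\}^2|a_j|^2 .$$
Claim 4.4 bounds the last sum by both $O(s^2/\ell)$ and $O(s/\sqrt{(i+1)\ell})$. Since $\ell\ge d/2$, the lemma follows. ∎

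### 4.3 Sharpness.

*Proof of the converse in Theorem 3.* Let $\mu$ have unit atoms at the angles $\gamma(j-\frac{s-1}2)$ for $0\le j<s$. For small $\gamma>0$, the matrix $T_\mu$ is real and has rank $s$. As $\theta\to0$, the score $\tau_i$ tends to the maximum of $|x_i|^2/\|x\|^2$ over the range of $T_\mu$. Taking finite differences shows that, as $\gamma\to0$, this range converges to the space of polynomials of degree less than $s$ in the index. It suffices to exhibit one suitable polynomial.

Define $\phi_j\in[0,\pi]$ by $\cos\phi_j=1-2j/d$, and let $K(t)=\big(\frac{\sin(st/2)}{s\sin(t/2)}\big)^2$. Then
$$x_j=K(\phi_j-\phi_i)+K(\phi_j+\phi_i)$$
is a polynomial in $j$ of degree less than $s$. It satisfies $x_i\ge1$ and $0\le x_j\lesssim\min\{1,(s|\phi_j-\phi_i|)^{-2}\}$.

The number of $j$ with $|\phi_j-\phi_i|\le t$ is $O(1+dt\sin\phi_i+dt^2)$, and $d\sin\phi_i=2\sqrt{i(d-i)}$. Summing over the scales $t=1/s,2/s,4/s,\dots$ gives
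$$\|x\|^2\lesssim1+\frac{\sqrt{i(d-i)}}s+\frac d{s^2}\lesssim\frac1{\min\{1,\omega_i(s)\}}. \qquad∎$$

## 5 Constant Time Algorithms for Toeplitz Matrices

We now prove Theorems 1 and 2. Assume that $\epsilon$ is smaller than a suitable absolute constant. Put
$$A=T+E,\qquad\nu=\|T-T_k\|_F,\qquad\eta=\epsilon\nu+\|E\|_F,\qquad\zeta=\nu+\|E\|_F,$$
so that $\epsilon\zeta\le\eta\le\zeta$. We will bound the approximation error by $\nu+O(\eta)$ and the eigenvalue error by $O(\epsilon\lambda_j+\eta)$. Rescaling $\epsilon$ then gives both theorems.

### 5.1 The algorithm.

Let $p$ be the distribution (1). For sufficiently large constants $C_1,C_2$, set
$$h=k+\lceil k/\epsilon^2\rceil,\qquad m=\lceil h/\epsilon^2\rceil,\qquad\kappa=C_1m,\qquad n=\lceil C_2\kappa\epsilon^{-4}\log\kappa\rceil .$$

**Algorithm 1.**

1. Draw independent $n\times d$ sampling matrices $R$, $R'$ and $S^*$ from $p$.
2. Compute the rank-$h$ truncated SVD $QDZ^*$ of $W=RAS$. Here $Q,Z\in\mathbb R^{n\times h}$ have orthonormal columns, and $D=\operatorname{diag}(D_1\ge\dots\ge D_h\ge0)$.
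3. Define $X\in\mathbb R^{d\times h}$ row by row. To obtain $X_{i,:}$, keep the longest prefix of $A_{i,:}SZD^+$ whose norm is at most $4\sqrt{\kappa p_i}$, and set the remaining entries to zero.
4. Define
$$\Omega=\big((R'X)^*R'X+\epsilon^2I\big)^{1/2},\qquad F=\Omega^{-1}\big((R'X)^*R'A+\epsilon^2Q^*RA\big).$$
5. Let $V\in\mathbb R^{h\times k}$ hold the top $k$ left singular vectors of $FS$. The output is
$$B_1=X\Omega^{-1}V,\qquad B_2=V^*F,\qquad\hat\lambda_j=\sigma_j(FS).$$

The matrices $X$ and $F$ are never formed. Preprocessing needs only $W$, $R'X$ and $FS$, and these are determined by $RAS$ and $R'AS$. Row $i$ of $B_1$ needs the $n$ entries of $A_{i,:}S$. Column $j$ of $B_2$ needs the $2n$ entries of $RAe_j$ and $R'Ae_j$. This gives the stated query and time bounds.

### 5.2 Signal and noise.

Let $\theta=\nu/\sqrt m$, so that $\sqrt h\,\theta\le\epsilon\nu$. Let the columns of $U$ be the orthonormal eigenvectors of $T$ with eigenvalue above $\theta$. Put
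$$M=TUU^*,\qquad L=T-M,\qquad N=L+E .$$
Let $M_k$ be the best approximation of $M$ of rank at most $k$, and let $\Pi$ be the projector onto its range. Then $LU=0$, $\|L\|_2\le\theta$, and
$$\|L\|_F\le\|T-M_k\|_F\le\nu+\sqrt k\,\theta\le(1+\epsilon)\nu .$$

The next claim is our only use of Toeplitz structure.

**Claim 5.1.** *For all $i$, we have $\|U_{i,:}\|^2\le\kappa p_i$ and $\|L_{i,:}\|^2\le\kappa\theta^2p_i$.*

*Proof.* Suppose $\nu>0$. The scores $\tau_i=\tau_i(T,\theta)$ sum to at most $k+\nu^2/\theta^2\le2m$. By Theorem 3 and (1), $\tau_i\lesssim mp_i$. Expanding in the eigenbasis gives $\|U_{i,:}\|^2\le2\tau_i$ and $\|L_{i,:}\|^2\le2\theta^2\tau_i$.

If $\nu=0$, then $L=0$. Apply Theorem 3 with $s=k$ and let its ridge parameter tend to zero. ∎

**Claim 5.2.** *With probability at least $0.98$ over $R$ and $S$, all of the following hold.*

1. *All singular values of $RU$ and $S^*U$ lie in $[1-\epsilon,1+\epsilon]$.*
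2. $\|LS\|_2\le2\theta$.
3. $\|U^*R^*RLS\|_F\lesssim\epsilon\nu$.
4. *For each $Y\in\{E,L,T-M_k\}$, the norms $\|RY\|_F$, $\|YS\|_F$ and $\|RYS\|_F$ are $O(\|Y\|_F)$.*

*Proof.* For items 1 and 2, apply Lemma 3.1(3) to $U$ and, when $\theta>0$, to $L/\theta$. Since $U^*L=0$, parts 1 and 2 of that lemma give $\mathbb E\|U^*R^*RLS\|_F^2\le(\kappa/n)\|L\|_F^2$. Item 3 follows by Markov's inequality. Item 4 follows from Lemma 3.1(1) in the same way. With suitable constants, each of these thirteen events fails with probability at most $0.001$. ∎

Fix such $R$ and $S$ from now on. Call a matrix $Y$ *aligned* if $Y=YUU^*$. By item 1, right multiplication by $S$ changes each singular value of an aligned matrix by a factor in $[1-\epsilon,1+\epsilon]$.

### 5.3 An incoherent candidate basis.

Step 4 of the algorithm is a sampled least squares problem for the augmented matrices $\bar X$ and $\Lambda A$, where
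$$\bar X=\begin{bmatrix}X\\ \epsilon I_h\end{bmatrix},\qquad\Lambda=\begin{bmatrix}I_d\\ \epsilon Q^*R\end{bmatrix}.$$
The extra rows keep $\bar X$ away from singularity. The main lemma of this subsection says that its range contains a good approximation.

**Lemma 5.3.** *There is an aligned $G\in\mathbb R^{h\times d}$ of rank at most $k$ with $\|\bar XG-\Lambda M_k\|_F\lesssim\eta$. Consequently,*
$$\|\Lambda T-\bar XG\|_F\le\nu+O(\eta). \tag{5}$$

We first analyze the cutoff rule of step 3.

**Claim 5.4.** *Let $w,x^\circ\in\mathbb R^h$ be row vectors with $\|x^\circ\|\le b$. Let $x$ be the longest prefix of $wD^+$ of norm at most $2b$, padded with zeros. Then*
$$\|(x-x^\circ)D\|\le\sqrt2\,\|w-x^\circ D\| .$$

*Proof.* The retained coordinates contribute at most $\|w-x^\circ D\|^2$ to the squared left side. Suppose some coordinate is dropped, and let $t$ be the first. Then $D_t>0$, and the first $t$ coordinates of $wD^+-x^\circ$ have norm greater than $b$. As $D$ is sorted, $\|w-x^\circ D\|\ge D_tb$. The dropped coordinates contribute at most $D_t^2\|x^\circ\|^2\le D_t^2b^2$. ∎

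*Proof of Lemma 5.3.* Let $X^\circ=U(RU)^+$. Then $\|X^\circ\|_2\le2$, and row $i$ of $X^\circ$ has norm at most $2\sqrt{\kappa p_i}$. Since $X^\circ RM=M$,
$$X^\circ W=MS+\Xi,\qquad\text{where }\Xi=X^\circ RNS .$$
Using $(RU)^+=(U^*R^*RU)^{-1}U^*R^*$ and Claim 5.2,
$$\|\Xi\|_F\lesssim\|U^*R^*RLS\|_F+\|RES\|_F\lesssim\eta .$$

Because $QD=WZ$, we have $ASZ-X^\circ QD=(NS-\Xi)Z$. Apply Claim 5.4 to every row, with $x^\circ=(X^\circ Q)_{i,:}$ and $b=2\sqrt{\kappa p_i}$. This gives
$$\|(X-X^\circ Q)D\|_F\lesssim\sqrt h\,\|LS\|_2+\|ES\|_F+\|\Xi\|_F\lesssim\eta . \tag{6}$$

Let $J=(U^*S)^+U^*\Pi$. This matrix is aligned and has rank at most $k$. It satisfies $\|J\|_2\le2$ and $MSJ=M_k$. Set $G=DZ^*J$. The top block of $\bar XG-\Lambda M_k$ is
$$XG-M_k=(X-X^\circ Q)DZ^*J+X^\circ(QDZ^*-W)J+\Xi J .$$
The first and third terms have Frobenius norm $O(\eta)$, by (6) and the bound on $\Xi$. The second has norm at most $4\sqrt k\,\sigma_{h+1}(W)$. This is also $O(\eta)$, because $RM_kS$ has rank at most $k$ and so
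$$\sigma_{h+1}(W)\le\frac{\|W-RM_kS\|_F}{\sqrt{h-k}}\lesssim\frac{\epsilon\zeta}{\sqrt k}.$$
The bottom block is $\epsilon(G-Q^*RM_k)=\epsilon Q^*RNSJ$, whose norm is $O(\epsilon\zeta)=O(\eta)$.

Finally, $\|\Lambda(T-M_k)\|_F\le\|T-M_k\|_F+\epsilon\|R(T-M_k)\|_F\le\nu+O(\eta)$. This gives (5). ∎

### 5.4 Regression and rank reduction.

Let $\Phi=\bar X(\bar X^*\bar X)^{-1/2}$, an orthonormal basis for the range of $\bar X$. Define
$$H=\Omega(\bar X^*\bar X)^{-1/2},\qquad F_0=\Phi^*\Lambda M .$$
Note that $F_0$ is aligned and that $\bar X\Omega^{-1}=\Phi H^{-1}$. The next lemma adapts the standard analysis of sampled regression [Sar06].

**Lemma 5.5.** *With probability at least $0.99$ over $R'$, all singular values of $H$ lie in $[1-\epsilon,1+\epsilon]$, and $\Delta=F-HF_0$ satisfies $\|\Delta\|_F+\|\Delta S\|_F\lesssim\eta$.*

*Proof.* Let $\bar R=\operatorname{diag}(R',I_h)$ and $\Theta=\bar R\bar X\Omega^{-1}$. Then $\Theta$ has orthonormal columns, $\bar R\Phi=\Theta H$, and $F=\Theta^*\bar R\Lambda A$.

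Since $\bar X^*\bar X\succeq\epsilon^2I$, step 3 ensures that the first $d$ rows of $\Phi$ satisfy $\|\Phi_{i,:}\|^2\le16\kappa\epsilon^{-2}p_i$. The remaining rows are kept exactly by $\bar R$. The matrix $\Phi$ does not depend on $R'$, so Lemma 3.1(3) gives the claim about $H$.

Put
$$Y=\Lambda A-\Phi F_0=(I-\Phi\Phi^*)\Lambda M+\Lambda N .$$
Then $\Delta=\Theta^*\bar RY=(H^*)^{-1}\Phi^*\bar R^*\bar RY$. We bound the mean and the fluctuation of $\Phi^*\bar R^*\bar RY$ separately.

The mean is $\Phi^*Y=\Phi^*\Lambda N$. As $\Phi$ has $h$ orthonormal columns,
$$\|\Phi^*Y\|_F\le\sqrt h\,\|L\|_2+\|E\|_F+\epsilon\|RN\|_F\lesssim\eta .$$
The same computation with $LS$, $ES$ and $RNS$ gives $\|\Phi^*YS\|_F\lesssim\eta$.

For the fluctuation, note that $(I-\Phi\Phi^*)\Lambda M=(I-\Phi\Phi^*)(\Lambda T-\bar XG)UU^*$. This matrix is aligned, and by (5) its norm is $O(\zeta)$. Together with Claim 5.2, this gives $\|Y\|_F+\|YS\|_F\lesssim\zeta$. By Lemma 3.1(2) and Markov's inequality, with probability at least $0.999$,
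$$\|\Phi^*\bar R^*\bar RY-\Phi^*Y\|_F\lesssim\sqrt{\frac\kappa{\epsilon^2n}}\ \zeta\lesssim\epsilon\zeta\le\eta .$$
The same holds with $YS$ in place of $Y$. A union bound completes the proof. ∎

Condition on this event as well. The total failure probability is below $0.1$.

*Proof of Theorem 1.* Let $P=VV^*$, and define the aligned matrices
$$K=(\bar X^*\bar X)^{1/2}G,\qquad\widehat K=H^{-1}PHF_0 .$$
We have $\Phi K=\bar XG$ and $\operatorname{rank}K\le k$. Since $PFS$ is a best rank-$k$ approximation of $FS$,
$$\begin{aligned}
(1-\epsilon)^2\|F_0-\widehat K\|_F&\le\|(I-P)HF_0S\|_F\\
&\le\|(I-P)FS\|_F+\|\Delta S\|_F\\
&\le\|FS-HKS\|_F+\|\Delta S\|_F\\
&\le(1+\epsilon)^2\|F_0-K\|_F+2\|\Delta S\|_F .
\end{aligned}$$
Because $LU=0$, every aligned $K'\in\mathbb R^{h\times d}$ satisfies
$$\|\Lambda T-\Phi K'\|_F^2=\|\Lambda L\|_F^2+\|(I-\Phi\Phi^*)\Lambda M\|_F^2+\|F_0-K'\|_F^2 .$$
Only the last term depends on $K'$. Comparing $K'=\widehat K$ with $K'=K$ and using (5),
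$$\|\Lambda T-\Phi\widehat K\|_F\le(1+O(\epsilon))\|\Lambda T-\bar XG\|_F+O(\eta)\le\nu+O(\eta).$$

The output $B_1B_2$ is the top block of $\bar X\Omega^{-1}PF=\Phi\widehat K+\Phi H^{-1}P\Delta$, and $T$ is the top block of $\Lambda T$. Hence $\|T-B_1B_2\|_F\le\nu+O(\eta)$. ∎

*Proof of Theorem 2.* Fix $j\le k$. Since $FS=HF_0S+\Delta S$ and $F_0$ is aligned,
$$\hat\lambda_j=(1\pm O(\epsilon))\,\sigma_j(F_0)\pm O(\eta).$$
For the upper bound, $\sigma_j(F_0)\le\|\Lambda U\|_2\,\sigma_j(M)\le(1+O(\epsilon))\lambda_j(T)$.

For the lower bound, Lemma 5.3 gives $\|(I-\Phi\Phi^*)\Lambda M_k\|_F\lesssim\eta$. Therefore
$$\sigma_j(F_0)\ge\sigma_j(F_0\Pi)=\sigma_j(\Phi\Phi^*\Lambda M_k)\ge\sigma_j(\Lambda M_k)-O(\eta)\ge\lambda_j(T)-\theta-O(\eta).$$
Since $\theta\le\eta$, the theorem follows. ∎

**Remark 5.6 (Unknown order).** Theorem 3 also gives $\tau_i\lesssim m^2/d$. So Claim 5.1 holds with $p$ uniform and $\kappa=C_1m^2$. In this form it survives any permutation applied to both the rows and the columns of $T$. The rest of the proof is unchanged, and $n$ becomes $O(k^2\epsilon^{-12}\log(k/\epsilon))$.

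## 6 Lower Bounds

### 6.1 Self-contained output.

We use the Gaussian channel argument familiar from sparse recovery [PW11], with the noise hidden inside a PSD Toeplitz matrix.

*Proof of Theorem 4(1).* Choose $f$ uniformly from $\{1,\dots,(d-1)/2\}$, and let $T^f_{ij}=\cos(2\pi f(i-j)/d)$. These matrices are PSD, have rank $2$, and have Frobenius norm $d/\sqrt2$. Any two of them are at distance $d$.

Let $\Xi$ be a symmetric circulant matrix with zero diagonal, whose $(d-1)/2$ free entries are independent $\mathcal N(0,\sigma^2)$ variables. Put
$$\sigma=\frac1{40(C+1)\sqrt{\ln d}},\qquad\beta=4\sigma\sqrt{d\ln d},\qquad T=T^f+\Xi+\beta I .$$
Each eigenvalue of $\Xi$ is a centered Gaussian with variance at most $2d\sigma^2$. So $\|\Xi\|_2\le\beta$ with probability at least $1-2d^{-3}$. In that case $T$ is PSD Toeplitz, and
$$\|T-T_2\|_F\le\|T-T^f\|_F\le2\beta\sqrt d=\frac d{5(C+1)} .$$
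A successful output then lies within $0.3d$ of $T^f$, so it determines $f$.

A query to the diagonal, or to a free entry already seen, reveals nothing new. Any other query returns a number in $[-1,1]$ plus fresh $\mathcal N(0,\sigma^2)$ noise. It carries at most $\frac12\ln(1+\sigma^{-2})$ nats of information about $f$, which is $O(\log\log d)$ for fixed $C$. By Fano's inequality, $\Omega(\log d)$ nats are needed. ∎

### 6.2 General Toeplitz matrices.

*Proof of Theorem 4(2).* For $0\le t<\lfloor\log_2d\rfloor$, let $T^{[t]}_{ij}=1$ when $2^t\le d-(j-i)<2^{t+1}$, and let all other entries be zero. These Toeplitz matrices have disjoint supports.

The matrix $T^{[t]}$ has at least $4^t$ ones, all inside a square block of side $2^{t+1}$. Testing against constant vectors on this block gives $\sigma_1(T^{[t]})\ge\|T^{[t]}\|_F/2$. A correct estimate is therefore nonzero on each $T^{[t]}$, while it must be zero on the zero matrix.

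Run a $q$-query algorithm on the zero matrix. For some $t$, it touches the support of $T^{[t]}$ with probability at most $q/\lfloor\log_2d\rfloor$. To succeed on both inputs, this probability must be at least $0.8$. Hence $q=\Omega(\log d)$. ∎

## References

[AKM+19] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. STOC 2019.

[BCW20] A. Bakshi, N. Chepurko, D. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. FOCS 2020.

[BDD+24] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, A. Ray. Sublinear time eigenvalue approximation via random sampling. Algorithmica, 2024.

[CCSW26] D. Cai, X. Chen, X. Shao, Y. Wang. Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977.

[CD13] J. Chiu, L. Demanet. Sublinear randomized algorithms for skeleton decompositions. SIAM J. Matrix Anal. Appl., 2013.

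[CMM17] M. Cohen, C. Musco, C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. SODA 2017.

[DKM06] P. Drineas, R. Kannan, M. Mahoney. Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication. SIAM J. Comput., 2006.

[ELMM20] Y. Eldar, J. Li, C. Musco, C. Musco. Sample efficient Toeplitz covariance estimation. SODA 2020.

[EMM20] T. Erdélyi, C. Musco, C. Musco. Fourier sparse leverage scores and approximate kernel learning. NeurIPS 2020.

[Erd17] T. Erdélyi. Inequalities for exponential sums. Sbornik: Mathematics, 2017.

[FKV04] A. Frieze, R. Kannan, S. Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. J. ACM, 2004.

[Gal67] P. X. Gallagher. The large sieve. Mathematika, 1967.

[KLM+23] M. Kapralov, H. Lawrence, M. Makarov, C. Musco, K. Sheth. Toeplitz low-rank approximation with sublinear query complexity. SODA 2023. arXiv:2211.11328.

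[KMS25] M. Kapralov, C. Musco, K. Sheth. Sublinear time low-rank approximation of Hankel matrices. arXiv:2511.21418.

[MS24] C. Musco, K. Sheth. Sublinear time low-rank approximation of Toeplitz matrices. SODA 2024. arXiv:2404.13757.

[MW17] C. Musco, D. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. FOCS 2017.

[Ost24] D. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. Preprint, 2024.

[PW11] E. Price, D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. FOCS 2011.

[RTVX11] R. Rubinfeld, G. Tamir, S. Vardi, N. Xie. Fast local computation algorithms. ICS 2011.

[RV07] M. Rudelson, R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. J. ACM, 2007.

[Sar06] T. Sarlós. Improved approximation algorithms for large matrices via random projections. FOCS 2006.

[SW19] X. Shi, D. Woodruff. Sublinear time numerical linear algebra for structured matrices. AAAI 2019.
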